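# Fuzzy sums and variational sums of Markov generators and Nemytskii operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $-L$ generate a strongly continuous Markov semigroup with an invariant probability measure. Let $\mathcal A$ be the Nemytskii operator of an arbitrary maximal monotone operator $A$ on a separable Hilbert space. We prove that the fuzzy sum and the variational sum of $L$ and $\mathcal A$ in $L^2$ coincide and are maximal monotone. No symmetry or sector condition is imposed on $L$, and no potential, growth or interiority condition on $A$. This sum depends continuously on $A$ for graph convergence, agrees with the natural sum at every bounded function, and generates the semigroup given by Trotter's formula. For positive semigroups which are contractive in $L^1$ and $L^\infty$ of a $\sigma$-finite measure, and $0\in A0$, we prove that the Yosida sums $L+\mathcal A_\lambda$ have a maximal monotone limit. The proofs rest on Gaussian comparison inequalities.

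**Key words:** fuzzy sum, Gaussian width, Markov semigroup, monotone operator, natural sum, Nemytskii operator, variational sum.

**Mathematics Subject Classification:** 47H05, 47H20, 47D07, 60G15.

**Résumé.** Nous considérons l'opposé du générateur d'un semi-groupe de Markov fortement continu poss\u00e9dant une probabilité invariante, et l'opérateur de Nemytskii d'un opérateur maximal monotone quelconque sur un espace de Hilbert séparable. Nous montrons que leur somme floue et leur somme variationnelle sont égales et maximales monotones.

## 1 Introduction

A generalized sum of monotone operators is most useful when it is maximal although the ordinary sum is not. The variational sum of Attouch, Baillon and Théra [1] and the fuzzy and natural sums of Penot [15] are maximal for two subdifferentials with intersecting domains, and when a suitable closure of the ordinary sum is maximal. In general the variational sum is known to be representable [9], which does not suffice to solve equations. Classes which need no qualification condition are rare; see [13] for a recent one.

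Penot names elliptic operators and Nemytskii operators as the intended application of his constructions. He also asks how much a generalized sum depends on the regularization. We treat both matters for the system
$$u+Lu+A(u)\ni f. \tag{1}$$
Here $u$ takes values in a separable Hilbert space, $A$ is maximal monotone, and $-L$ is a scalar Markov generator acting on each component.

The classical approach to (1) uses the inequality $\langle Lu,A_\lambda(u)\rangle\ge0$ and the theorem of Brézis, Crandall and Pazy [4]. This inequality holds when $L$ is symmetric. It also holds when $A$ is a subdifferential, which underlies the scalar theory of Brézis and Strauss [6]. Other arguments use linearity of $A$, translation invariance of $L$, or interior points of the domain of $A$. None of these is available for a general nonreversible generator and a general $A$. A related obstacle is recorded for backward stochastic equations in [16].

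We show that none of them is needed. For every strongly continuous Markov semigroup with an invariant probability measure and every maximal monotone $A$, the fuzzy and variational sums agree and are maximal monotone (Theorem 2). Every graph-convergent regularization of $A$ leads to this sum (Proposition 12), and so does the product formula (Proposition 14). To our knowledge these results are new.

Two further statements are narrower. For sub-Markov semigroups and infinite measures we prove only that $L+\mathcal A_\lambda$ has a maximal monotone limit, assuming $0\in A0$ (Corollary 11). We identify the natural sum only at bounded functions (Proposition 13), and do not decide whether it has additional unbounded elements.

The proof starts from the splitting method, which alternates a nonlinear contraction with an average. Neither operation increases Gaussian mean width, and this gives compactness (section 3). The error of the splitting comes from pairs of points which are contracted just before they are averaged. In sections 4 and 5 we show that, after a small displacement, such pairs consume a definite amount of an entropic version of the width. Since the width is bounded, the total error is small. Sections 6 and 7 convert this into maximality, and section 8 contains the comparisons.

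The entropic width is an instance of entropic optimal transport [12], and we differentiate it by Chatterjee's interpolation [8]. Approximate solutions are expressed through the convex representations of [7], [14], in the spirit of the enlargements of [17].

## 2 Markov generators and Nemytskii operators

Throughout, $H$ is a real separable Hilbert space with product $(\cdot,\cdot)$ and norm $|\cdot|$. A *contraction* is a 1-Lipschitz map, and a *simple* function takes finitely many values. We use [3] for standard facts about monotone operators.

A *Markov operator* between two probability spaces is a positive linear map between their $L^1$ spaces which preserves constants and integrals. It extends to $H$-valued functions. The extension is contractive in every $L^p$, satisfies Jensen's inequality, and preserves the property of taking values in a closed convex set.

Let $(E,m)$ be a probability space, and let $P_t=e^{-tL}$ be a strongly continuous semigroup of Markov operators on $L^2(m)$. We regard $L$ as a maximal monotone operator on $\mathcal H:=L^2(m;H)$, whose product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a maximal monotone operator $A$ on $H$, set
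$$\mathcal A:=\{(v,v^*)\in\mathcal H\times\mathcal H:\ v^*\in Av\ \text{ a.e.}\}.$$
The Yosida regularizations are denoted by $L_\mu$ and $\mathcal A_\lambda$, with $L_0=L$ and $\mathcal A_0=\mathcal A$.

**Definition 1.** The *fuzzy sum* $(L+\mathcal A)_{fuz}$ consists of the pairs $(x,x^*)$ for which there are $u_n\in D(L)$ and $(v_n,v_n^*)\in\mathcal A$ with
$$u_n\to x,\qquad v_n\to x,\qquad Lu_n+v_n^*\to x^*,\qquad \|v_n^*\|\,\|u_n-v_n\|\to0 .$$
The *variational sum* $(L+\mathcal A)_v$ is the strong lower limit of the graphs of $L_\mu+\mathcal A_\lambda$ as $(\lambda,\mu)\to0$, with $\lambda,\mu\ge0$ and $\lambda+\mu>0$.

The first definition is equivalent to [15, Definition 22], because $\|Lu_n\|-\|v_n^*\|$ is bounded.

**Theorem 2.** *For every such $L$ and $A$, the operator*
$$\Sigma:=(L+\mathcal A)_{fuz}$$
*is maximal monotone and equals $(L+\mathcal A)_v$.*

The ordinary sum need not be closed. Take $L=d/dt$ on the circle and $Ae_n=-ine_n$ on complex $\ell^2$, viewed as a real space. Every function $\sum c_ne^{int}e_n$ with $(c_n)\in\ell^2$ is a limit of zeros of $L+\mathcal A$, but it need not belong to $D(L)$.

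## 3 A compact invariant set

For a finite set $F\subset H$, put $w(F):=\mathbb E\max_{x\in F}(g,x)$, where $g$ is a standard Gaussian vector in a finite dimensional space containing $F$. For an arbitrary set $K$, let $w(K)$ be the supremum over its finite subsets. Taking the closed convex hull does not change $w$. We use two classical facts [11, Chapter 3].

- (Sudakov–Fernique) If $T$ is $k$-Lipschitz, then $w(TK)\le k\,w(K)$.
- (Sudakov) If $w(K)<\infty$, then $K$ is totally bounded.

Let $S(t)$ be the semigroup generated by $-A$ on $\overline{D(A)}$.

**Proposition 3.** *Suppose that $A$ is strongly monotone. Every finite set $F\subset D(A)$ lies in a compact convex set $K\subset\overline{D(A)}$ such that $w(K)<\infty$ and $S(t)K\subset K$ for all $t\ge0$.*

*Proof.* For some $\alpha>0$, each $S(t)$ is $e^{-\alpha t}$-Lipschitz. There is also $M$ with $\sum_{x\in F}|x-S(t)x|\le Mt$. Fix $h=2^{-j}\le1$ and define the increasing sets
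$$K_0:=\operatorname{conv}F,\qquad K_{k+1}:=\operatorname{conv}\,(F\cup S(h)K_k).$$
Replacing each $x\in F$ by $S(h)x\in S(h)K_k$, we obtain
$$w(K_{k+1})\le w(S(h)K_k)+Mh\le e^{-\alpha h}w(K_k)+Mh .$$
Hence $w(K_k)\le\max\{w(F),M/(1-e^{-\alpha})\}$.

The union of the $K_k$ is the smallest convex $S(2^{-j})$-invariant set containing $F$. These unions increase with $j$, and the closure of their union has the required properties. □

## 4 Entropic widths

Let $Z$ be a random vector taking values $z_i\in\mathbb R^d$ with probabilities $\alpha_i>0$, for $i$ in a finite set. For $\beta>0$ define
$$W_\beta(Z):=\min_{\varphi}\Big\{\mathbb E V_\varphi(g)+\sum_i\alpha_i\varphi_i\Big\},\qquad V_\varphi(g):=\frac1\beta\log\sum_i\alpha_ie^{\beta((g,z_i)-\varphi_i)} .$$
Modulo the addition of a constant to $\varphi$, the function being minimized is smooth, strictly convex and coercive. Its value does not depend on the ambient Euclidean space, so $W_\beta$ is defined for simple Hilbert-valued vectors. For a Lipschitz function $V$ on $\mathbb R^d$, let
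$$V^\sharp(z):=\frac1\beta\log\mathbb E\,e^{\beta((g,z)-V(g))}.$$
This is a convex function of $z$.

**Lemma 4.**

*(a) One has $0\le W_\beta(Z)\le w(\{z_i\})$, and $W_\beta$ is convex on the simple vectors of a given probability space.*

*(b) One has $W_\beta(Z)=\min_V\{\mathbb EV(g)+\mathbb EV^\sharp(Z)\}$. In particular, $W_\beta(Z')\le W_\beta(Z)$ if $Z'$ is simple and is the image of $Z$ under a Markov operator.*

*(c) If $T$ is a contraction, then $W_\beta(TZ)\le W_\beta(Z)$.*

*Proof.* (b) Given $V$, put $\varphi_i=V^\sharp(z_i)$. Then $\mathbb Ee^{\beta(V_\varphi-V)}=1$, so $\mathbb EV_\varphi\le\mathbb EV$. Given $\varphi$, one has $\sum\alpha_ie^{\beta(V_\varphi^\sharp(z_i)-\varphi_i)}=1$, so $\sum\alpha_iV_\varphi^\sharp(z_i)\le\sum\alpha_i\varphi_i$. This proves the formula, and shows that $W_\beta$ depends only on the law. The last assertion follows from convexity of $V^\sharp$.

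(a) Jensen's inequality gives the lower bound, and $\varphi=0$ gives the upper bound. Convexity holds because $V_\varphi$ is jointly convex in $(z_i)$ and $\varphi$.

(c) Let $\varphi$ be optimal and $V=V_\varphi$. The optimality condition is $\varphi_i=V^\sharp(z_i)$. Put
$$q_z(g):=e^{\beta((g,z)-V^\sharp(z)-V(g))},\qquad q_i:=q_{z_i},\qquad p_i:=\alpha_iq_i .$$
Then $\mathbb Eq_z=1$, $\sum p_i=1$ and $\nabla V=\sum p_iz_i$.

Given points $x_i$ and $y_i=Tx_i$, apply this to
$$z_i=z_i(t):=(\sqrt{1-t}\,y_i,\ \sqrt t\,x_i),\qquad 0\le t\le1,$$
and call the resulting vector $Z_t$. Set
$$s_{ik}:=|x_i-x_k|^2-|y_i-y_k|^2\ge0,\qquad f_i(g):=\sum_kp_k(g)s_{ik}\ge0.$$
The minimizer is unique modulo constants, so we may differentiate with $\varphi$ fixed. Gaussian integration by parts gives, for $0<t<1$,
$$\frac d{dt}W_\beta(Z_t)=\frac\beta4\sum_{i,k}\mathbb E[p_ip_k]\,s_{ik}=\frac\beta4\sum_i\alpha_i\,\mathbb E[q_if_i]\ge0. \tag{2}$$
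□

## 5 Contracted pairs

We keep the notation of the last proof. For a pair $(i,l)$ put
$$\rho_{il}:=|x_i-x_l|,\qquad \bar z:=\frac{z_i+z_l}2,\qquad \Gamma_{il}(t):=\frac{V^\sharp(z_i)+V^\sharp(z_l)}2-V^\sharp(\bar z)\ge0 .$$
If $\Gamma_{il}$ is large, averaging the pair lowers $W_\beta$ appreciably. If it is small, the pair contributes appreciably to (2), as we now show.

**Lemma 5.** *Let $0<t\le\frac12$ and $\beta\Gamma_{il}(t)\le a$. Suppose that*
$$\beta\sqrt t\,s_{il}\ge32\rho_{il}\sqrt{2(a+2)} .$$
*Then*
$$\mathbb E[q_if_i]+\mathbb E[q_lf_l]\ge\tfrac12e^{-6a-11}s_{il}.$$

*Proof.* Write $\Gamma=\Gamma_{il}(t)$ and $\mathbb E_0[\,\cdot\,]=\mathbb E[q_{\bar z}\,\cdot\,]$. With
$$\ell(g):=\tfrac\beta2\big((g,z_i-z_l)-\varphi_i+\varphi_l\big),$$
we have
$$q_i=e^{\ell-\beta\Gamma}q_{\bar z},\qquad q_l=e^{-\ell-\beta\Gamma}q_{\bar z}. \tag{3}$$
Thus $\mathbb E_0e^{\pm\ell}\le e^a$. Jensen's inequality yields $|\mathbb E_0\ell|\le a$ and $\mathbb E_0e^{\pm\ell/2}\ge e^{-a/2}$. For $\Lambda:=3a+6$,
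$$\mathbb E_0\big[e^{\pm\ell/2};\,|\ell|\ge\Lambda\big]\le2e^{a-\Lambda/2}\le\tfrac1{10}e^{-a/2}.$$

Let $\chi$ be the piecewise affine function equal to $1$ on $[-\Lambda,\Lambda]$ and to $0$ outside $[-\Lambda-1,\Lambda+1]$. Define functions of $\ell$ by
$$\psi_\pm:=\frac{e^{\pm\ell/2}\chi(\ell)}{\mathbb E_0[e^{\pm\ell/2}\chi(\ell)]},\qquad \Psi:=\psi_+-\psi_- .$$
The denominators are at least $\frac9{10}e^{-a/2}$. Therefore
$$0\le\psi_\pm\le e^{2a+4},\qquad \mathbb E_0\Psi=0,\qquad \mathbb E_0\Psi'\ge1-\tfrac29=\tfrac79 .$$

The function $V$ is convex. By the Brascamp–Lieb inequality [2], the law of $g$ under $\mathbb E_0$ and all its exponential tilts have covariance at most the identity. Hence
$$\log\mathbb E_0e^{(v,\,g-\mathbb E_0g)}\le|v|^2/2\qquad\text{for every }v.$$
Jensen's inequality for the densities $\psi_\pm$ gives
$$(v,\ \mathbb E_0[\psi_\pm g]-\mathbb E_0g)\le2a+4+|v|^2/2 .$$
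Optimizing in $v$, we get $|\mathbb E_0[\Psi g]|\le4\sqrt{a+2}$.

Since $\mathbb E_0\Psi=0$, integration by parts gives
$$\mathbb E_0[\Psi\nabla V]=\tfrac12(z_i-z_l)\,\mathbb E_0\Psi'-\beta^{-1}\mathbb E_0[\Psi g].$$
Introduce the vector
$$\xi:=\Big(-\frac{y_i-y_l}{\sqrt{1-t}},\ \frac{x_i-x_l}{\sqrt t}\Big).$$
It satisfies $(\xi,z_i-z_l)=s_{il}$ and $|\xi|\le\rho_{il}\sqrt{2/t}$. Moreover $s_{lk}-s_{ik}-2(\xi,z_k)$ does not depend on $k$, so $f_l-f_i-2(\xi,\nabla V)$ is constant. Consequently
$$\mathbb E_0[\Psi(f_l-f_i)]\ge\tfrac79s_{il}-\frac{8\rho_{il}\sqrt{2(a+2)}}{\beta\sqrt t}\ge\tfrac12s_{il}.$$

The left side is at most $\mathbb E_0[\psi_+f_l+\psi_-f_i]$. On the support of $\psi_\pm$, relation (3) gives $q_{\bar z}\le e^{4a+7}\min(q_i,q_l)$. The conclusion follows. □

Now let $K\subset H$ be closed and convex with $w(K)<\infty$, and let $0<\varepsilon\le\frac12$. Put
$$c_n:=\frac{\varepsilon}{2n^2},\qquad \beta_n:=2^{(3/2)^n},\qquad G:=\sum_{n\ge1}c_nW_{\beta_n}.$$
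On simple $K$-valued vectors, $0\le G\le\varepsilon w(K)$. For any $K$-valued random vector $Z$, define
$$G^\flat(Z):=\inf\{G(Z')+\mathbb E|Z-Z'|:\ Z'\text{ simple and $K$-valued}\},$$
where $Z'$ is defined on the same space as $Z$.

The function $G^\flat$ is convex and 1-Lipschitz in $L^1$. It does not increase under a Markov operator $M$. Indeed, $MZ'$ is an $L^1$ limit of its conditional expectations on finite partitions, and Lemma 4(b) applies to these.

**Proposition 6.** *There is $r_0>0$, depending only on $\varepsilon$, with the following property. Let $T:K\to K$ be a contraction, and let $X,X'$ be simple $K$-valued vectors whose joint law is symmetric. Put $\rho=|X-X'|$ and $s=\rho^2-|TX-TX'|^2$. Then*
$$\mathbb E\big[\rho^2;\ \rho\le r_0,\ s\ge\varepsilon\rho^2\big]\ \le\ \Delta:=G(X)-G^\flat\Big(\frac{TX+TX'}2\Big).$$

*Proof.* We may work on the set of pairs $(i,l)$ with a symmetric probability $\pi$ of marginal $(\alpha_i)$, where $X=x_i$ and $X'=x_l$. By Lemma 4,
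$$\Delta\ge G(X)-G(TX)\ge0.$$

For small $r>0$, let
$$\mathcal P:=\{(i,l):\ r<\rho_{il}\le2r,\ s_{il}\ge\varepsilon\rho_{il}^2\}.$$
Let $n$ be the least integer with $\beta_n\ge r^{-1.1}$. Then $\beta_n\le r^{-1.65}$ and $n=O(\log\log(1/r))$. Set
$$\beta:=\beta_n,\quad c:=c_n,\quad B:=\frac{2\cdot10^4}{c\varepsilon^2},\quad a:=\frac{3B}c,\quad t_0:=\Big(\frac B{\beta r}\Big)^2 .$$
Since $a=O(n^4)$, for all $r$ below a threshold depending only on $\varepsilon$ we have
$$4t_0\le\tfrac12,\qquad 1+e^{6a+11}\le r^{-0.1}.$$
For $t\in[t_0,4t_0]$ let $\mathcal P_t:=\{(i,l)\in\mathcal P:\beta\Gamma_{il}(t)>a\}$. This set is symmetric.

*Pairs in $\mathcal P_t$.* Define $Z'(i,l):=(z_i+z_l)/2$ on $\mathcal P_t$, and $Z'(i,l):=z_i$ elsewhere. This is a conditional expectation of $Z_t$. Apply Lemma 4(b), using for the $n$th term of $G$ the function $V$ which is optimal for $Z_t$. We find
$$G(Z')\le G(Z_t)-c\sum_{\mathcal P_t}\pi_{il}\Gamma_{il}(t)\le G(X)-\frac{3B}\beta\,\pi(\mathcal P_t).$$

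By Kirszbraun's extension theorem, followed by projection onto $K$, there is a $K$-valued contraction $U$ on the space of the $z_i$ with $Uz_i=y_i$. Let $Z''$ be the average of $UZ'$ under the exchange of $i$ and $l$. Then $G(Z'')\le G(Z')$. Outside $\mathcal P_t$ we have $Z''=(y_i+y_l)/2$. On $\mathcal P_t$, the parallelogram identity gives
$$\Big|Z''-\frac{y_i+y_l}2\Big|^2\le\frac{|z_i-z_l|^2-|y_i-y_l|^2}4=\frac{t\,s_{il}}4\le\Big(\frac{2B}\beta\Big)^2 .$$
Using $Z''$ in the definition of $G^\flat$, we obtain
$$\pi(\mathcal P_t)\le\beta\Delta/B. \tag{4}$$

*The remaining pairs.* Our choice of constants gives $B\varepsilon\ge32\sqrt{2(a+2)}$. So Lemma 5 applies to every pair in $\mathcal P\setminus\mathcal P_t$. Integrate (2) over $[t_0,4t_0]$, and use (4) and the symmetry of $\pi$:
$$\Delta\ \ge\ \frac{3c\varepsilon B^2}{16\beta}\,e^{-6a-11}\Big(\pi(\mathcal P)-\frac{\beta\Delta}B\Big).$$
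As $3c\varepsilon B^2\ge16$ and $B\ge1$, it follows that
$$\pi(\mathcal P)\le(1+e^{6a+11})\beta\Delta\le r^{-1.75}\Delta .$$
Thus $\mathbb E[\rho^2;\mathcal P]\le4r^{1/4}\Delta$. Summing over $r=2^{-j}r_0$, $j\ge1$, proves the result when $r_0$ is small enough. □

## 6 Approximate solutions

Let $\mathcal K(A)$ be the closed convex hull in $H\times H\times\mathbb R$ of the triples $(x,x^*,r)$ with $x^*\in Ax$ and $r\ge(x^*,x)$. If $(Y,b,r)\in\mathcal K(A)$ and $e:=r-(b,Y)$, then
$$(v^*-b,\ v-Y)\ge-e\qquad\text{for all }(v,v^*)\in A. \tag{5}$$
Indeed, this inequality is affine in $(Y,b,r)$ and holds on the generating set. Maximality of $A$ then implies $e\ge0$.

**Definition 7.** An *$\varepsilon$-solution* for $(A,f)$ is a triple $(Y,b,r)\in D(L)\times\mathcal H\times L^1(m)$, with values in $\mathcal K(A)$, such that
$$\int e\,dm\le\varepsilon,\qquad\|Y+LY+b-f\|_1\le\varepsilon .$$

We construct such triples by a splitting with exponentially distributed steps. For $h>0$, let $\nu(d\sigma):=h^{-1}e^{-\sigma/h}d\sigma$ on $(0,\infty)$, and put
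$$Q:=\int P_\sigma\,\nu(d\sigma)=(I+hL)^{-1},\qquad \langle u,v\rangle_h:=\int\langle P_\sigma u,P_\sigma v\rangle\,\nu(d\sigma),\qquad N(u):=\langle u,u\rangle_h.$$
Write $\operatorname{var}_\sigma(u):=\|u\|^2-\|P_\sigma u\|^2$. For $u$ with values in $\overline{D(A)}$, define
$$\Phi u:=\int P_\sigma S(\sigma)u\,\nu(d\sigma),\qquad d(u):=\int\big[\operatorname{var}_\sigma(u)-\operatorname{var}_\sigma(S(\sigma)u)\big]\,\nu(d\sigma).$$

**Lemma 8.** *Let $u$ be simple with values in $D(A)$, and let $Y:=Q\Phi u$. There are $b\in\mathcal H$ and $r\in L^1(m)$ such that $(Y,b,r)$ takes values in $\mathcal K(A)$ and*
$$LY+b=h^{-1}Q(u-\Phi u),\qquad 2h\Big(\int r\,dm+\langle LY,Y\rangle\Big)\le N(u)-N(\Phi u)+d(u).$$

*Proof.* The curve $y(\sigma):=S(\sigma)u$ is Lipschitz, and $y^*:=-y'\in\mathcal Ay$ for almost every $\sigma$. Set
$$(Y,b,r):=Q\int P_\sigma\big(y,\ y^*,\ (y^*,y)\big)(\sigma)\,\nu(d\sigma).$$
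This triple takes values in $\mathcal K(A)$. For $\zeta\in D(L^*)$, integrate the derivative of $e^{-\sigma/h}\langle y(\sigma),P_\sigma^*\zeta\rangle$. The result is that $\Phi u\in D(L)$ and
$$L\Phi u+\int P_\sigma y^*\,d\nu=(u-\Phi u)/h.$$
Applying $Q$ gives the first relation.

Next, integration by parts gives
$$2h\int r\,dm=\|u\|^2-\int\|S(\sigma)u\|^2\,\nu(d\sigma).$$
The function $v\mapsto\langle Lv,v\rangle$ is convex on $D(L)$. Hence, for $v=\Phi u$,
$$2h\langle LY,Y\rangle\le2h\int\langle LP_\sigma v,P_\sigma v\rangle\,\nu(d\sigma)=\|v\|^2-N(v).$$
Add these two relations and use $\|\Phi u\|^2\le\int\|P_\sigma S(\sigma)u\|^2\,d\nu$. □

**Lemma 9.** *Let $A$ be strongly monotone, and let $f$ be simple with values in $D(A)$. There is a constant $C$ with the following property. For every $\varepsilon\in(0,\frac12]$ and all sufficiently small $h$, there are simple functions $u_1,\dots,u_n$, with values in $\overline{D(A)}$, such that $\bar u:=\frac1n\sum\Phi u_k$ satisfies $\|\bar u\|_\infty\le C$ and*
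$$\Big\|\frac1{nh}\sum_k(u_k-\Phi u_k)-(f-\bar u)\Big\|_1\le C\varepsilon, \tag{6}$$
$$\frac1{2nh}\sum_k\big[N(u_k)-N(\Phi u_k)+d(u_k)\big]\le\langle f-\bar u,\bar u\rangle_h+C\varepsilon. \tag{7}$$

*Proof.* Let $x_*$ be the zero of $A$. Take $K$ from Proposition 3, containing $x_*$ and the values of $f$. Let $G,G^\flat,r_0$ be as in section 5. Constants denoted by $C$ depend only on $K$. By compactness, there is $\sigma_0>0$ such that
$$|S(\sigma)x-x|\le\varepsilon r_0/4\qquad(x\in K,\ \sigma\le\sigma_0).$$

*One step.* Let $u=\sum x_i1_{E_i}$ be simple and $K$-valued. Fix $\sigma$, and put
$$T=S(\sigma),\qquad \omega_i=P_\sigma1_{E_i},\qquad \pi_{il}=\int\omega_i\omega_l\,dm.$$
For the corresponding pair $(X,X')$, the vector $X$ has the law of $u$, and
$$\mathbb E\rho^2=2\operatorname{var}_\sigma(u),\qquad\mathbb E|TX-TX'|^2=2\operatorname{var}_\sigma(Tu).$$
The Markov operator $Z\mapsto\sum\omega_i\omega_lZ(i,l)$ sends $(TX+TX')/2$ to $P_\sigma Tu$. Therefore
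$$0\le\Delta\le G(u)-G^\flat(P_\sigma Tu).$$

Suppose that $\sigma\le\sigma_0$. Then $s\le\varepsilon r_0\rho$, so $s\ge\varepsilon\rho^2$ forces $\rho\le r_0$. In the opposite case $s\le2\varepsilon|TX-TX'|^2$. Proposition 6 thus gives
$$\operatorname{var}_\sigma(u)-\operatorname{var}_\sigma(Tu)\le2\varepsilon\operatorname{var}_\sigma(Tu)+G(u)-G^\flat(P_\sigma Tu).$$
For every $\sigma$ we also have
$$\operatorname{var}_\sigma(Tu)\le\|u-x_*\|^2-\|P_\sigma Tu-x_*\|^2.$$
Integrating in $\sigma$ and using convexity, we get $G^\flat(\Phi u)\le G(u)$ and
$$d(u)\le2\varepsilon\big(\|u-x_*\|^2-\|\Phi u-x_*\|^2\big)+G(u)-G^\flat(\Phi u)+Ce^{-\sigma_0/h}. \tag{8}$$

*Iteration.* Take $h\le\varepsilon$ with $e^{-\sigma_0/h}\le\varepsilon h$, and take $n\ge1/(\varepsilon h)$. Start from $u_1=f$. Given $u_k$, choose a simple $K$-valued function $v_k$ with
$$G(v_k)+\delta_k\le G^\flat(\Phi u_k)+\varepsilon h,\qquad\delta_k:=\|v_k-\Phi u_k\|_1,$$
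and put $u_{k+1}:=(1-h)v_k+hf$. Convexity gives $G(u_{k+1})\le G(v_k)+\varepsilon h\,w(K)$. Summing,
$$\frac1n\sum_k\big[G(u_k)-G^\flat(\Phi u_k)+\delta_k\big]\le C\varepsilon h. \tag{9}$$
Moreover,
$$\|u_{k+1}-\Phi u_k-h(f-\Phi u_k)\|_1\le\delta_k. \tag{10}$$

All these functions take values in $K$. Replacing $u_k$ by $u_{k+1}$ in the averages of $u_k$, $N(u_k)$ or $\|u_k-x_*\|^2$ therefore costs at most $C/n$. So (9) and (10) imply (6). They also bound the average of $\|u_k-x_*\|^2-\|\Phi u_k-x_*\|^2$ by $Ch$. By (8) and (9), the average of $d(u_k)$ is then at most $C\varepsilon h$.

Finally, (10) gives
$$N(u_{k+1})-N(\Phi u_k)\le2h\langle f-\Phi u_k,\Phi u_k\rangle_h+Ch^2+C\delta_k .$$
Averaging, and using the concavity of $v\mapsto\langle f-v,v\rangle_h$, we obtain (7). □

Let $\mathcal D$ be the image of the simple functions under $(I+L)^{-1}$. It consists of bounded functions and is dense in $\mathcal H$. We write $A^j\to A$ for graph convergence of maximal monotone operators. We shall use the following fact [3, Théorème 3.16]: if $A^j\to A$ and $x^j\in D(A^j)$ tends to $x\in\overline{D(A)}$, the corresponding orbits converge uniformly on bounded time intervals.

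**Proposition 10.** *Let $A$ be any maximal monotone operator and let $f\in\mathcal D$. There is a family $(Y^\varepsilon)_{\varepsilon>0}$, bounded in $L^\infty$, with the following property. Whenever $A^j\to A$, there are $\varepsilon$-solutions $(Y_j,b_j,r_j)$ for $(A^j,f)$, for all large $j$, with $\|Y_j-Y^\varepsilon\|_\infty\to0$.*

In particular, the constant sequence gives $\varepsilon$-solutions for $(A,f)$ whose first components are bounded independently of $\varepsilon$.

*Proof.* We first prove the same assertion when all the operators are strongly monotone and $f$ is simple with values in $D(A)$. Apply Lemma 9 with $h$ so small that $\int\|P_\sigma f-f\|\,d\nu\le\varepsilon$.

Approximate the finitely many values of the $u_k$ by points of $D(A^j)$. The orbits converge, and they grow at most linearly in time, uniformly in $j$. Thus the corresponding functions $\Phi u_k$ converge uniformly and the numbers $d(u_k)$ converge. For large $j$, inequalities (6) and (7) therefore hold for $A^j$, with $2C$ in place of $C$.

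Average over $k$ the triples of Lemma 8, and call the result $(Y,b,r)$. As $j\to\infty$, $Y$ tends uniformly to the function $Q\bar u$ associated with $A$. By (6),
$$\|Y+LY+b-f\|_1\le C\varepsilon .$$
We have $N(\bar u)\ge\|Q\bar u\|^2$ and $|\langle f,\bar u\rangle_h-\langle f,Q\bar u\rangle|\le C\varepsilon$. So (7) and the convexity of $v\mapsto\langle Lv,v\rangle$ give
$$\int r\,dm+\langle LY,Y\rangle\le\langle f-Y,Y\rangle+C\varepsilon .$$
Since $Y$ is bounded, these two inequalities imply $\int e\,dm\le C\varepsilon$. Rescaling $\varepsilon$ completes this case.

For the general case, consider on $H\times H$ the operator
$$\widehat A(x,p):=(2Ax+x-p,\ p).$$
It is maximal monotone and strongly monotone, with domain $D(A)\times H$. Also $A^j\to A$ implies $\widehat{A^j}\to\widehat A$. Write $f=(I+L)^{-1}\phi$ with $\phi$ simple, and fix $x_0\in D(A)$. Apply the first case with the operator $2L$ and the datum $(x_0,\,4\phi-2x_0)$.

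Let $((Y,p),(b_1,b_2),\hat r)$ be a resulting $\varepsilon$-solution. Put
$$b:=\tfrac12(b_1-Y+p),\qquad r:=\tfrac12\big(\hat r-|Y|^2+(p,Y)-|p|^2\big).$$
The conditions $b_2=p$ and $(Y,b,r)\in\mathcal K(A^j)$ define a closed convex set, because $|Y|^2-(p,Y)+|p|^2$ is convex. This set contains the generators of $\mathcal K(\widehat{A^j})$, so both conditions hold almost everywhere. The new error $r-(b,Y)$ is half the old one.

The second equation shows that $p$ is within $\varepsilon$ of $2f-x_0$ in $L^1$. The first shows that $2(Y+LY+b)-p$ is within $\varepsilon$ of $x_0$. Hence $(Y,b,r)$ is an $\varepsilon$-solution for $(A^j,f)$. □

## 7 Fuzzy sum and variational sum

*Proof of Theorem 2.* Let $x=J_{\lambda\mu}f$ be the solution of
$$x+u^*+v^*=f,\qquad u^*=L_\mu x,\qquad v^*\in\mathcal A_\lambda x .$$
If $\lambda>0$, it is the fixed point of
$$x\mapsto(1+\lambda^{-1}+L_\mu)^{-1}\big(f+\lambda^{-1}(I+\lambda\mathcal A)^{-1}x\big).$$
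If $\lambda=0$, the same formula holds with the roles of the two operators exchanged. It follows that $J_{\lambda\mu}$ is a contraction for every $L^p$ norm. For $(x_0,x_0^*)\in A$, comparison with the constant solution $x_0+\lambda x_0^*$ shows that $J_{\lambda\mu}f$ is bounded in $L^\infty$, uniformly for $\lambda\le1$, when $f$ is bounded.

*Convergence.* Let $f\in\mathcal D$, and take an $\varepsilon$-solution from Proposition 10. By monotonicity of $L$ and by (5),
$$\langle u^*-LY,\ x-\mu u^*-Y\rangle+\langle v^*-b,\ x-\lambda v^*-Y\rangle\ge-\varepsilon .$$
Consequently
$$\|x-Y\|^2+\tfrac\lambda2\|v^*\|^2\le\varepsilon\big(1+\|x-Y\|_\infty\big)+\tfrac\mu2\|LY\|^2+\tfrac\lambda2\|b\|^2. \tag{11}$$
Let $(\lambda,\mu)\to0$ and then $\varepsilon\to0$. We see that $J_{\lambda\mu}f$ is a Cauchy net and that $\lambda\|v^*\|^2\to0$.

By density, $J_{\lambda\mu}$ converges on all of $\mathcal H$ to a firmly nonexpansive map $J$. This map is the resolvent of a maximal monotone operator $M$, and $M$ is the graph limit of $L_\mu+\mathcal A_\lambda$. Thus $M=(L+\mathcal A)_v$.

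*The inclusion $M\subset\Sigma$.* Take $\mu=0$. The solutions for two data $f,f'$ satisfy
$$\|x-x'\|^2+\lambda\|v^*-v'^*\|^2\le\|f-f'\|^2 .$$
So $\lambda\|v^*\|^2\to0$ for every $f\in\mathcal H$. Choosing $u=x$ and $v=x-\lambda v^*$ in Definition 1 shows that $(Jf,f-Jf)\in\Sigma$.

*The inclusion $\Sigma\subset M$.* Let $(x,x^*)\in\Sigma$, with sequences as in Definition 1, and put $f=x+x^*$. Since $\mathcal D$ is dense, there are $\varepsilon$-solutions $(Y,b,r)$ for $(A,f)$ for every $\varepsilon$.

Let $\theta(z):=(1+|z|^2)^{-1/2}$. The map $z\mapsto\theta(z)z$ is bounded by $1$ and is the gradient of a convex function. Jensen's inequality for $P_t$ therefore gives
$$\langle Lz,\theta(z)z\rangle\ge0\qquad(z\in D(L)).$$
Put $z_n=u_n-Y$, and multiply the difference of $u_n+Lu_n+v_n^*$ and $Y+LY+b$ by $\theta(z_n)z_n$. Using (5), we get
$$\int\theta(z_n)|z_n|^2dm\le\|u_n+Lu_n+v_n^*-f\|_1+2\varepsilon+(\|v_n^*\|+\|b\|)\,\|u_n-v_n\|.$$
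Hence $\int\theta(x-Y)|x-Y|^2dm\le2\varepsilon$, and $Y\to x$ in measure as $\varepsilon\to0$. The same argument applies to $(Jf,f-Jf)$. Therefore $x=Jf$ and $(x,x^*)\in M$. □

Since the resolvents are contractions in $L^1$, their convergence extends to data in $L^1(m;H)$. The next consequence allows Dirichlet conditions and unbounded domains.

**Corollary 11.** *Let $m$ be $\sigma$-finite, and let $P_t=e^{-tL}$ be a strongly continuous semigroup of positive operators on $L^2(m)$ which are contractive for the $L^1$ and $L^\infty$ norms. If $A$ is maximal monotone and $0\in A0$, then $L+\mathcal A_\lambda$ converges in the graph sense to a maximal monotone operator as $\lambda\to0$.*

*Proof.* It suffices to prove that $u_\lambda:=(3+L+\mathcal A_\lambda)^{-1}f$ converges for bounded $f\in\mathcal H$. Put $R:=(3+L)^{-1}$. The fixed point iteration above gives $|u_\lambda|\le R|f|$, so local convergence in measure is enough.

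Adjoin a point $\partial$ to $E$. Extend functions $\phi\in L^2\cap L^\infty$ by $0$ at $\partial$, and put $P_t(\phi+c):=P_t\phi+c$ for constants $c$. Choose a probability $m_0$ with mass $\frac12$ at $\partial$ and a bounded, strictly positive density on $E$. Define
$$m_1(\phi):=\int_0^\infty e^{-s}m_0(P_s\phi)\,ds,\qquad\widetilde P_t\phi:=e^{-t}P_t\phi+\int_0^te^{-s}m_0(P_s\phi)\,ds .$$
The probability $m_1$ has a bounded density on $E$, and it is equivalent to $m_0$ by strong continuity. The operators $\widetilde P_t$ are positive, form a semigroup, and preserve constants and $m_1$. They extend to a strongly continuous Markov semigroup $e^{-t\widetilde L}$ on $L^2(m_1)$, for which
$$(2+\widetilde L)^{-1}\phi=R\phi+\tfrac12m_0(R\phi).$$
Hence
$$u_\lambda=\widetilde J_\lambda(f-c_\lambda),\qquad\widetilde J_\lambda:=(2+\widetilde L+\mathcal A_\lambda)^{-1},\qquad c_\lambda:=m_0(u_\lambda).$$

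The maps $c\mapsto m_0(\widetilde J_\lambda(f-c))$ are $\frac12$-Lipschitz on $H$. They converge pointwise, by Theorem 2 and the uniform $L^\infty$ bound. Their fixed points $c_\lambda$ therefore converge, and so $u_\lambda$ converges in $m_1$-measure. □

## 8 Comparisons with other notions

We return to the setting of Theorem 2. The first comparison shows that the choice of regularization of $A$ is immaterial.

**Proposition 12.** *If $A^j\to A$, then $(L+\mathcal A^j)_{fuz}\to\Sigma$ in the graph sense. In particular, $L+\mathcal A^j\to\Sigma$ whenever these ordinary sums are maximal monotone.*

*Proof.* Let $J^j$ be the resolvent of $(L+\mathcal A^j)_{fuz}$, and let $f\in\mathcal D$. The functions $J^jf$ are uniformly bounded, by comparison with a convergent sequence of points of the graphs $A^j$.

For fixed $j$, let $(\lambda,\mu)\to0$ in (11). This gives $\|J^jf-Y_j\|^2\le C\varepsilon$, with $Y_j$ as in Proposition 10. The constant sequence gives $\|Jf-Y^\varepsilon\|^2\le C\varepsilon$. Hence $J^jf\to Jf$, and we conclude by density. □

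The *natural sum* $(L+\mathcal A)_{nat}$ of [15] consists of the pairs $(x,x^*)$ admitting nets $x_i\in\mathcal H$, $u_i\in D(L)$ and $(v_i,v_i^*)\in\mathcal A$ such that, with $x_i^*=Lu_i+v_i^*$,
$$x_i\rightharpoonup x,\qquad x_i^*\rightharpoonup x^*,\qquad\langle x_i^*,x_i\rangle\to\langle x^*,x\rangle,$$
$$\|u_i-x_i\|+\|v_i-x_i\|\to0,\qquad\langle Lu_i,u_i-x_i\rangle+\langle v_i^*,v_i-x_i\rangle\to0 .$$
It contains $\Sigma$.

**Proposition 13.** *For every $x\in L^\infty(m;H)$, one has $(L+\mathcal A)_{nat}(x)=\Sigma(x)$. If $D(A)$ is bounded, the two operators coincide.*

*Proof.* Let $(x,x^*)$ belong to the natural sum. Let $(Y,b,r)\in D(L)\times\mathcal H\times L^1$ take values in $\mathcal K(A)$. Passing to the limit in
$$\langle Lu_i-LY,u_i-Y\rangle+\langle v_i^*-b,v_i-Y\rangle\ge-\int e\,dm,$$
we obtain
$$\langle x^*-LY-b,\ x-Y\rangle\ge-\int e\,dm. \tag{12}$$

If $x$ is bounded, insert the $\varepsilon$-solutions for $f\in\mathcal D$. They are uniformly bounded and tend to $Jf$ by (11). Hence
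$$\langle x^*-(f-Jf),\ x-Jf\rangle\ge0.$$
By density and maximality, $(x,x^*)\in\Sigma$. The last assertion holds because $x$, being a weak limit of the $v_i$, takes values in $\overline{D(A)}$. □

Finally we consider the product formula. Once approximate solutions are available, the argument follows that of Kato and Masuda [10] for subdifferentials.

**Proposition 14.** *The closure of $D(\Sigma)$ is $\mathcal C:=L^2(m;\overline{D(A)})$. For every $u\in\mathcal C$,*
$$\big(P_{t/n}S(t/n)\big)^nu\to e^{-t\Sigma}u$$
*in $\mathcal H$, uniformly for $t$ in bounded intervals.*

*Proof.* Clearly $D(\Sigma)\subset\mathcal C$. For $(v,v^*)\in\mathcal A$, apply (12) to the triple $Q(v,v^*,(v^*,v))$, with
$$x=(I+\lambda\Sigma)^{-1}Qv,\qquad x^*=(Qv-x)/\lambda.$$
It shows that $x\to Qv$ as $\lambda\to0$. Letting $h\to0$, we get $v\in\overline{D(\Sigma)}$, which proves the first assertion.

Put $F_\tau:=P_\tau S(\tau)$, a contraction of $\mathcal C$. By the nonlinear Chernoff theorem ([5], [3, Théorème 4.3]), it suffices to show that
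$$\big(I+\lambda\tau^{-1}(I-F_\tau)\big)^{-1}f\to(I+\lambda\Sigma)^{-1}f\qquad(\tau\to0)$$
for $f\in\mathcal C$ and $\lambda>0$. By scaling and density, we may take $\lambda=1$ and $f$ bounded. The solutions $x=x_\tau$ are then uniformly bounded, and $\|F_\tau x-x\|_\infty=O(\tau)$.

For $c\in D(A)$ and $0\le s\le\tau$, the function $|x-c|^2-|S(s)x-c|^2$ is bounded below by $-C\tau$. Its integral is at most $C\tau$, because
$$\|F_\tau x-c\|\le\|S(s)x-c\|+C\tau.$$
So it tends to $0$ in $L^1$. Subtracting two such functions, we find that $(S(s)x-x,\,c-c')\to0$ in $L^1$ for all $c,c'\in D(A)$. Thus $S(s)x-x\rightharpoonup0$, uniformly in $s\le\tau$. The same holds for $P_sS(\tau)x-x$.

Take $f'\in\mathcal D$ and an $\varepsilon$-solution for $(A,f')$ from Proposition 10. Applying (5) along the orbits of $S$, and monotonicity along those of $P$, we get
$$\begin{aligned}\langle f-x,x-Y\rangle&\ge\frac{\|x-Y\|^2-\|F_\tau x-Y\|^2}{2\tau}\\&\ge\frac1\tau\int_0^\tau\big[\langle b,S(s)x-Y\rangle+\langle LY,P_sS(\tau)x-Y\rangle\big]ds-\varepsilon\\&=\langle LY+b,\ x-Y\rangle-\varepsilon+o(1).\end{aligned}$$
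Hence
$$\|x-Y\|^2\le\|f-f'\|\,\|x-Y\|+C\varepsilon+o(1).$$
Letting $\tau\to0$, then $\varepsilon\to0$, and then $f'\to f$, we conclude that $x_\tau\to Jf$. □

## References

[1] Attouch, H., Baillon, J.-B. and Théra, M., Variational sum of monotone operators, J. Convex Anal. 1 (1994), 1–29.

[2] Brascamp, H. J. and Lieb, E. H., On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976), 366–389.

[3] Brézis, H., *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam (1973).

[4] Brézis, H., Crandall, M. G. and Pazy, A., Perturbations of nonlinear maximal monotone sets in Banach space, Comm. Pure Appl. Math. 23 (1970), 123–144.

[5] Brézis, H. and Pazy, A., Convergence and approximation of semigroups of nonlinear operators in Banach spaces, J. Funct. Anal. 9 (1972), 63–74.

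[6] Brézis, H. and Strauss, W. A., Semi-linear second-order elliptic equations in $L^1$, J. Math. Soc. Japan 25 (1973), 565–590.

[7] Burachik, R. S. and Svaiter, B. F., Maximal monotone operators, convex functions and a special family of enlargements, Set-Valued Anal. 10 (2002), 297–316.

[8] Chatterjee, S., An error bound in the Sudakov–Fernique inequality, arXiv:math/0510424.

[9] García, Y. and Lassonde, M., Representable monotone operators and limits of sequences of maximal monotone operators, Set-Valued Var. Anal. 20 (2012), 61–73.

[10] Kato, T. and Masuda, K., Trotter's product formula for nonlinear semigroups generated by the subdifferentials of convex functionals, J. Math. Soc. Japan 30 (1978), 169–178.

[11] Ledoux, M. and Talagrand, M., *Probability in Banach Spaces*, Springer, Berlin (1991).

[12] Léonard, C., A survey of the Schrödinger problem and some of its connections with optimal transport, Discrete Contin. Dyn. Syst. 34 (2014), 1533–1574.

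[13] Li, X., Rockafellar, R. T. and Sun, D., Maximal monotonicity of piecewise polyhedral mappings, arXiv:2607.07358 (2026).

[14] Penot, J.-P., The relevance of convex analysis for the study of monotonicity, Nonlinear Anal. 58 (2004), 855–871.

[15] Penot, J.-P., Natural closures, natural compositions and natural sums of monotone operators, J. Math. Pures Appl. 89 (2008), 523–537.

[16] Răşcanu, A. and Rotenstein, E., The Fitzpatrick function – a bridge between convex analysis and multivalued stochastic differential equations, arXiv:0809.4447.

[17] Revalski, J. P. and Théra, M., Generalized sums of monotone operators, C. R. Acad. Sci. Paris, Sér. I 329 (1999), 979–984.
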